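# What shape should the cells have in symbolic Q-learning? Tight size bounds for weakly nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic Q-learning encloses the optimal Q-function of a deterministic system between two finite tables. This paper determines how many symbolic states are needed to bring the normalized tables within a small $\varepsilon$ of each other, in terms of the horizon $H=1/(1-\gamma)$ and the shape of the cells. The systems are smooth, weakly nonlinear and at most weakly expanding, on an invariant convex set of fixed dimension $n\ge2$. Cells may overlap and may depend on the dynamics and the reward. In the worst case, axis-parallel boxes need $\Theta((H/\varepsilon)^n)$ states, the order of a uniform grid. Convex cells need $\Theta((H/\varepsilon)^{(n+1)/2})$ states when $H\ge1/\varepsilon$. For systems sampled with period $1/H$, polyhedral cells need only $\Theta(H/\varepsilon^n)$ states, and no other shape does better. Linear growth in $H$ persists for Euler discretizations of merely Lipschitz systems, with a larger power of $1/\varepsilon$. The separation between boxes and polyhedra already occurs for a linear-quadratic regulator.

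## I. Introduction

Alaoui and Saoud [1] discretize a continuous control problem by dividing its state space into boxes and retaining every transition that a box might make. The resulting model has a minimal and a maximal Q-table, and the true Q-function lies between them. The gap between the tables therefore certifies the quality of the discretization.

This certificate becomes expensive over long horizons. At every step the model forgets where the state lies in its cell, and the tables must allow for the best and the worst position. On a grid of mesh $\eta$, these errors can add up to order $H\eta$. A normalized gap $\varepsilon$ then calls for about $(H/\varepsilon)^n$ boxes. For a sampled plant with a fixed discount rate, halving the sampling period multiplies this number by $2^n$.

This paper determines how far that cost can be reduced. Let $\sigma$ measure the size of one step of the system. Under Assumptions 1 and 2 below, for small $\varepsilon$ and $H\ge1/\varepsilon$, the worst-case number of states has the following order.

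| Step size | Boxes | Convex cells |
|---|---|---|
| $\sigma=1/H$ | $(H/\varepsilon)^n$ | $H/\varepsilon^n$, optimal among all shapes |
| $1/H\le\sigma\le\sqrt{\varepsilon/H}$ | $(H/\varepsilon)^n$ | $(\sigma H)^{n-1}H/\varepsilon^n$ |
| $\sqrt{\varepsilon/H}\le\sigma\le1$ | $(H/\varepsilon)^n$ | $(H/\varepsilon)^{(n+1)/2}$ |

The upper and lower bounds match up to constants depending on the dimension and the regularity parameters. Thus adaptive refinement of boxes cannot improve the worst-case order, whereas tilting and flattening the cells saves a factor $H^{n-1}$ for sampled systems.

Two further results complement the table. For Euler discretizations of Lipschitz systems, one orientation of the cells serves all sufficiently small sampling periods (Theorem 2). The lower bound for boxes also holds for every individual problem satisfying a local regularity and actuation condition (Theorem 4).

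## II. Related works

The two-table model is that of [1], which builds on [2] and on alternating simulation [3]. Convergence of abstraction-based value bounds under refinement is studied in [4] and, for stochastic systems, in [5]. The aspect ratio of a grid is optimized in [6], and non-uniform overlapping cells are constructed in [7].

The closest lower bounds are those of Delimpaltadakis and Gleizer [8], who use rate-distortion theory to relate the size of an abstraction of an autonomous system to its average trajectory error. Their bounds involve no inputs or rewards and do not distinguish cell shapes. They do not imply the bounds here, since a model can predict values accurately while predicting trajectories poorly. Chow and Tsitsiklis [9] bound a different resource, the number of queries needed in stochastic dynamic programming.

Several ingredients below are borrowed. Cells bounded by level sets of Lyapunov functions appear in [10], [11], and aggregation by value appears in [12], [13]. Lemma 1 is a two-table version of the usual aggregation estimate [14]. Lemma 2 adapts Dudley's approximation of convex bodies [15], and related estimates for semiconvex value functions are given in [16]. These ideas essentially account for the upper bound with exponent $(n+1)/2$. Theorem 2 uses sup-convolution and backward trajectories from the theory of viscosity solutions [17]. Theorem 3 uses potential-based reward shaping [18].

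The contributions here are the polyhedral models of size linear in $H$, the interpolation in $\sigma$, and the matching lower bounds for each shape.

## III. Preliminaries and problem statement

### A. Notation

The Euclidean norm is $|\cdot|$, its operator norm is $\|\cdot\|$, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$, with $n\ge2$. For a discount factor $\gamma\in[1/2,1)$ and a precision $\varepsilon\in(0,1]$, put
$$\tau=1-\gamma=1/H,\qquad \delta=\tau\varepsilon .$$
Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $n$ and on the parameters $\kappa,\lambda$ below.

### B. System dynamics

Consider $x_{k+1}=f(x_k,u_k)$, where $f:\mathcal S\times\mathcal A\to\mathcal S$, with reward $g(x,u)$. The set $\mathcal S\subseteq\mathbb B$ is compact and convex with nonempty interior. The set $\mathcal A\subset\mathbb R^m$ is compact, and all inputs are admissible everywhere. Write $d(x,u)=f(x,u)-x$.

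**Assumption 1.** For some $\kappa\ge1$ and $\sigma\in[\tau,1]$, the maps $g$ and $d/\sigma$ are bounded by $\kappa$ and are $\kappa$-Lipschitz in each argument.

**Assumption 2.** The maps $f,g$ are $C^1$ in $x$. As functions of $x$, $\nabla_xg$ is $\kappa$-Lipschitz and $D_xf$ is $\kappa\tau$-Lipschitz. Moreover, $\|D_xf\|\le1+\lambda\tau$ for some $\lambda\in[0,1/2)$.

The case $\sigma=\tau$ describes sampled systems $f=x+\tau F(x,u)$, with time scaled so that the discount rate is one.

Values are normalized by the factor $\tau$:
$$Q(x,u)=\tau g(x,u)+\gamma V(f(x,u)),\qquad V(x)=\max_uQ(x,u).$$
A gap $\varepsilon$ here is a gap $H\varepsilon$ in the units of [1].

### C. Problem statement

Given a family of permitted cell shapes, find the smallest number of symbolic states for which the two tables differ by at most $\varepsilon$ in every entry. The cells may be chosen with full knowledge of $f$ and $g$. Input cells are not counted, and the lower bounds allow any finite number of them.

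### D. Solution strategy

Forgetting the position within a cell is costly mainly when it changes the value. Cells should therefore be thin across the level sets of an approximate value function $U$, and may be wide along them. Section V constructs a piecewise affine $U$ with few pieces and a small Bellman residual. Section VI shows that, for a suitable system, an accurate maximal table forces the same dimensions on the cells.

## IV. Symbolic models

**Definition 1.** A *symbolic model* consists of finite families $\mathcal S_D$ and $\mathcal A_D$ of nonempty subsets, called cells, covering $\mathcal S$ and $\mathcal A$, together with successor sets $\Delta(s,a)\subseteq\mathcal S_D$ and rewards $\underline g,\overline g$. For all $x\in s$ and $u\in a$, it is required that

1. some $s'\in\Delta(s,a)$ contains $f(x,u)$;
2. $\underline g(s,a)\le g(x,u)\le\overline g(s,a)$.

Distinct symbolic states may overlap or carry the same set. A state cell is a *box* if it is the intersection of $\mathcal S$ with a product of intervals. It is *polyhedral* if it is the intersection of $\mathcal S$ with a convex polyhedron.

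The two tables of [1] are the unique solutions of
$$\begin{aligned}
\overline q(s,a)&=\tau\overline g(s,a)+\gamma\max_{s'\in\Delta(s,a)}\overline v(s'),&\qquad \overline v(s)&=\max_a\overline q(s,a),\\
\underline q(s,a)&=\tau\underline g(s,a)+\gamma\min_{s'\in\Delta(s,a)}\underline v(s'),& \underline v(s)&=\max_a\underline q(s,a).
\end{aligned}$$
Induction on value iteration, as in [1, Theorem 3], gives
$$\underline q(s,a)\le Q(x,u)\le\overline q(s,a),\qquad \underline v(s)\le V(x)\le\overline v(s)\tag{1}$$
for $x\in s$ and $u\in a$. The model has *precision* $\varepsilon$ if $\overline q-\underline q\le\varepsilon$ everywhere.

For $U:\mathcal S\to\mathbb R$, define the residual
$$R_U(x,u)=\tau g(x,u)+\gamma U(f(x,u))-U(x).$$

**Lemma 1.** Under Assumption 1, let $U$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$. Let $\mathcal S_D$ be a finite cover of $\mathcal S$ such that:

- (i) every cell has diameter $O(\varepsilon/\Lambda)$, and $U$ varies by $O(\delta)$ on it;
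- (ii) $R_U\le C\delta$ on $\mathcal S\times\mathcal A$;
- (iii) every cell $s$ has an input $u_s$ with $R_U(\cdot,u_s)\ge-C\delta$ on $s$.

Use input cells of diameter at most $\mu=\delta/(\Lambda\sigma)$, and let $\underline g,\overline g$ be the infimum and supremum of $g$ on $s\times a$. Take any $\Delta$ satisfying Definition 1 whose successors lie at distance $O(\delta/\Lambda)$ from $f(s\times a)$. Then the model has precision $O(\varepsilon)$.

*Proof.* Let $U_s$ be a value taken by $U$ on $s$. Given $s'\in\Delta(s,a)$, there is $x\in s$ such that $f(x,u)$ is within $O(\delta/\Lambda)$ of $s'$ for every $u\in a$. Hence
$$U_{s'}=U(f(x,u))+O(\delta).\tag{2}$$
Since $\mu\le\varepsilon$, we also have $\overline g-\underline g=O(\varepsilon)$. Therefore both $\tau\overline g(s,a)+\gamma U_{s'}-U_s$ and $\tau\underline g(s,a)+\gamma U_{s'}-U_s$ equal $R_U(x,u)+O(\delta)$.

By (ii), $\beta=\max_s(\overline v(s)-U_s)$ satisfies $\beta\le C\delta+\gamma\beta$, so $\beta\le C\varepsilon$. Choosing $a\ni u_s$ and using (iii) gives $\max_s(U_s-\underline v(s))\le C\varepsilon$ in the same way. It follows that
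$$\overline q(s,a)-\underline q(s,a)\le C\varepsilon+\max_{s',s''\in\Delta(s,a)}(U_{s'}-U_{s''}).$$
The last term is $O(\varepsilon)$ by (2) and (i), because $U\circ f(\cdot,u)$ is $O(\Lambda)$-Lipschitz. $\square$

**Remark 1.** The gap estimate of [1, Theorem 5] is not used here. It involves a constant $L_{\mathcal A}$ with $|u-u'|\le L_{\mathcal A}|x-x'|$ for all inputs $u,u'$ admissible at distinct states $x,x'$. No such constant exists when two different inputs are admissible throughout $\mathcal S$. Theorem 1 supplies the bound for grids. $\diamond$

## V. Reducing the model by slicing a coarse partition

### A. A piecewise affine approximation

**Lemma 2.** Let $M\ge1$, $0<w\le1$ and $Y:\mathcal S\to\mathbb R$. Suppose every $p\in\mathcal S$ has a vector $\zeta_p$ with $|\zeta_p|\le M$ and
$$Y(x)\ge Y(p)+\zeta_p\cdot(x-p)-\tfrac M2|x-p|^2\qquad(x\in\mathcal S).\tag{3}$$
Then there are an $O(M)$-Lipschitz function $U$ with $|U-Y|=O(Mw^2)$ and a cover of $\mathcal S$ by $O(w^{-n})$ polyhedral pieces. Each piece has a base point $p\in\mathcal S$ such that, for $x$ in the piece:

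- (a) $|x-p|\le2w$ and $Y(x)\le Y(p)+\zeta_p\cdot(x-p)+Mw^2$;
- (b) $U$ agrees on the piece with an affine function of gradient $\zeta_p+O(Mw)$;
- (c) $U(x+e)-U(x)\ge\zeta_p\cdot e-CM(w+|e|)|e|$ whenever $x+e\in\mathcal S$.

*Proof.* Set
$$G(x)=Y(x)+M|x|^2,\qquad y_p=\zeta_p+2Mp,\qquad \ell_p(x)=G(p)+y_p\cdot(x-p).$$
By (3), $G(x)-\ell_p(x)\ge\frac M2|x-p|^2$. Moreover,
$$[G(x)-\ell_p(x)]+[G(p)-\ell_x(p)]=(y_x-y_p)\cdot(x-p).$$
Thus $M|x-p|\le|y_x-y_p|$, and
$$\tfrac M2|x-p|^2\le G(x)-\ell_p(x)\le|y_x-y_p|^2/M.\tag{4}$$

Choose a maximal set $Z\subset\mathcal S$ whose vectors $y_p$ are more than $Mw$ apart. Since $|y_p|\le3M$, it has $O(w^{-n})$ points. By maximality and (4), $\Phi=\max_{p\in Z}\ell_p$ satisfies $0\le G-\Phi\le Mw^2$. Wherever $\Phi=\ell_p$, this inequality and (4) give (a).

Next let
$$\Psi(x)=M\max_{z\in w\mathbb Z^n}(2z\cdot x-|z|^2).$$
This convex function is affine with gradient $2Mz$ on the cube of side $w$ centred at $z$. It satisfies $0\le M|x|^2-\Psi(x)\le nMw^2/4$.

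Put $U=\Phi-\Psi$, so that $|U-Y|=O(Mw^2)$. The pieces are the nonempty intersections of the sets $\mathcal S\cap\{\Phi=\ell_p\}$ with these cubes. By (a), each $p\in Z$ contributes $O(1)$ pieces. On a piece the gradient is $\zeta_p+2M(p-z)$, which proves (b). Continuity of $U$ and convexity of $\mathcal S$ then give the Lipschitz bound.

Finally, let $z'$ be the centre of a cube containing $x+e$. Convexity gives
$$\Phi(x+e)-\Phi(x)\ge y_p\cdot e,\qquad \Psi(x+e)-\Psi(x)\le2Mz'\cdot e.$$
Since $|z'-p|\le Cw+|e|$, (c) follows. $\square$

*Slicing* means intersecting each piece with the sets $\{j\delta\le U\le(j+1)\delta\}$, $j\in\mathbb Z$. The nonempty slices are polyhedral, and their number is
$$O\big(w^{-n}(1+Mw/\delta)\big).\tag{5}$$

The next lemma is the source of the linear dependence on $H$. When a step is shorter than a piece, the approximation contributes order $w\sigma$ to the residual, which can be much less than its uniform error of order $w^2$.

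**Lemma 3.** In the setting of Lemma 2, let Assumption 1 hold with $\sigma\le w$. Define
$$h_p(u)=\tau\big(g(p,u)-Y(p)\big)+\zeta_p\cdot d(p,u),$$
and suppose that $|\max_uh_p(u)|\le\theta$ for every $p$. Then $R_U\le\theta+CMw\sigma$ everywhere. Each piece has an input for which $R_U\ge-\theta-CMw\sigma$ throughout that piece.

*Proof.* With $e=d(x,u)$, we have
$$R_U(x,u)=\tau\big(g(x,u)-U(x+e)\big)+U(x+e)-U(x).$$
Let $p$ be the base point of any piece meeting the segment $[x,x+e]$. Then $|p-x|=O(w)$, so $|U(x+e)-Y(p)|=O(Mw)$ and $|e-d(p,u)|=O(w\sigma)$. Since $\tau\le\sigma$,
$$\tau\big(g(x,u)-U(x+e)\big)+\zeta_p\cdot e=h_p(u)+O(Mw\sigma).\tag{6}$$
Integrating (b) along the segment shows that $U(x+e)-U(x)$ is within $O(Mw\sigma)$ of a convex combination of these numbers $\zeta_p\cdot e$. Averaging (6) gives the upper bound.

For the lower bound, use the base point $p$ of the given piece, take $u$ maximizing $h_p$, and combine (6) with (c). $\square$

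### B. Smooth systems

**Theorem 1.** Under Assumptions 1 and 2, put
$$w=\min\big\{\varepsilon,\ \max\{\sqrt\delta,\ \delta/\sigma\}\big\}.\tag{7}$$
Precision $\varepsilon$ is attained by a uniform grid with $O(\delta^{-n})$ states, and by a polyhedral model with $O(\delta^{-1}w^{1-n})$ states.

*Proof.* Dividing $\varepsilon$ by a constant changes these bounds by constant factors, so precision $O(\varepsilon)$ suffices.

*Regularity.* Fix an input sequence. Let $\phi_k(x)$ be the state after $k$ steps, and let $J(x)=\tau\sum_k\gamma^kg(\phi_k(x),u_k)$ be the return. With $L=1+\lambda\tau$, we have $\|D\phi_k\|\le L^k$ and
$$\operatorname{Lip}(D\phi_{k+1})\le\kappa\tau L^{2k}+L\operatorname{Lip}(D\phi_k).$$
Hence $\operatorname{Lip}(D\phi_k)\le\kappa\tau kL^{2k}$. Since $\gamma L^2\le\exp(-(1-2\lambda)\tau)$, both $|\nabla J|$ and $\operatorname{Lip}(\nabla J)$ are at most
$$\kappa\tau\sum_{k\ge0}(\gamma L^2)^k(1+\kappa\tau k)\le M,$$
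where $M\ge1$ depends only on $\kappa$ and $\lambda$.

The function $V$ is the maximum of these returns, so it is $M$-Lipschitz. For each $p$, choose an optimal sequence, with return $J_p$ and first input $u_p$. Then (3) holds with $Y=V$ and $\zeta_p=\nabla J_p(p)$.

*Grid.* Apply Lemma 1 with $U=V$ and boxes of diameter at most $\delta$. Here $R_V=Q-V\le0$. Since $R_V$ is $O(1)$-Lipschitz in $x$, an input optimal at one point of a box satisfies (iii).

*Polyhedra.* Apply Lemma 2 to $Y=V$, and slice. Since $\delta\le w\le\varepsilon$, condition (i) holds and (5) gives the claimed size. It remains to verify (ii) and (iii).

If $w\le\sqrt\delta$, then $R_U=Q-V+O(\delta)$, which gives (ii). On a piece with base point $p$, property (a) yields
$$Q(x,u_p)\ge J_p(x)\ge V(p)+\zeta_p\cdot(x-p)-Cw^2\ge V(x)-C\delta,$$
which gives (iii).

If $w>\sqrt\delta$, then (7) implies $w\sigma\le\delta$ and $\sigma<w$. By Lemma 3, it suffices to prove $|\max_uh_p(u)|=O(\sigma^2)$. For any $u$, with $e=d(p,u)$,
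$$V(p)\ge\tau g(p,u)+\gamma J_p(p+e)=V(p)+h_p(u)+O(\sigma^2).$$
Thus $h_p(u)\le C\sigma^2$.

Now take $u=u_p$, and let $J'$ be the return of the remaining sequence, so that $J_p=\tau g(\cdot,u)+\gamma J'\circ f(\cdot,u)$. Differentiating and using $\|D_xf-I\|\le\kappa\sigma$ gives $\nabla J'(p+e)=\zeta_p+O(\sigma)$. Since $J'(p)\le V(p)$,
$$V(p)=\tau g(p,u)+\gamma J'(p+e)\le V(p)+h_p(u)+C\sigma^2.$$
Hence $h_p(u_p)\ge-C\sigma^2$. $\square$

### C. Lipschitz sampled systems

Theorem 1 uses the value function of the problem being abstracted. For sampled systems, a single auxiliary problem can serve every sufficiently small sampling period, and Assumption 2 can be dropped.

**Theorem 2.** Let $F:\mathcal S\times\mathcal A\to\mathbb R^n$ and $g$ be bounded by $\kappa$ and $\kappa$-Lipschitz in each argument. For every $\varepsilon\in(0,1]$, there are $\tau_0=\Theta(\varepsilon^{1+4\kappa})$ and a piecewise affine function $U$ with the following property. Whenever $\tau\le\tau_0$ and $f=x+\tau F$ leaves $\mathcal S$ invariant, slicing along $U$ at spacing $\Theta(\delta)$ gives a polyhedral model of precision $\varepsilon$ with
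$$O\big(H\varepsilon^{-(1+4\kappa)n}\big)$$
states. The function $U$, its pieces and the input cells do not depend on $\tau$.

*Proof.* Again precision $O(\varepsilon)$ suffices. Set
$$\alpha=\frac1{2\kappa},\qquad M=4\kappa\varepsilon^{-4\kappa},\qquad \tau_0=w=\varepsilon/M.$$
Extend $F$ and $g$ to $x\in\mathbb R^n$ by nearest-point projection onto $\mathcal S$. Let $V_0$ be the optimal value on $\mathbb R^n$ for step $\tau_0$ and discount $\gamma_0=1-\tau_0$. Then $|V_0|\le\kappa$. Using $|g(x,u)-g(y,u)|\le2\kappa|x-y|^\alpha$ and $(1+\kappa\tau_0)^\alpha\le1+\tau_0/2$, summation along trajectories gives
$$|V_0(x)-V_0(y)|\le4\kappa|x-y|^\alpha.$$

Define $Y(p)=\max_y\{V_0(y)-\frac M2|y-p|^2\}$. For $p\in\mathcal S$, choose a maximizer $y$, and put $r=|y-p|$ and $\zeta_p=M(y-p)$. From $\frac M2r^2\le V_0(y)-V_0(p)$ we obtain first $r\le\varepsilon^{2\kappa}\le\varepsilon$, and then $Mr^2\le8\kappa\varepsilon$. In particular, $|\zeta_p|\le M$. Using $y$ as a competitor for $Y(x)$ proves (3). Maximality also gives
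$$V_0(z)\le V_0(y)+\zeta_p\cdot(z-y)+\tfrac M2|z-y|^2\qquad(z\in\mathbb R^n).\tag{8}$$

Take $u$ optimal at $y$, and insert $z=y+\tau_0F(y,u)$ in (8). The Bellman equation and $M\tau_0=\varepsilon$ yield
$$g(y,u)-V_0(y)+\zeta_p\cdot F(y,u)\ge-C\varepsilon.$$
For arbitrary $u$, the equation $z+\tau_0F(z,u)=y$ has a solution by contraction, since $\kappa\tau_0\le1/4$. Combining $V_0(z)\ge\tau_0g(z,u)+\gamma_0V_0(y)$ with (8) yields
$$g(z,u)-V_0(y)+\zeta_p\cdot F(z,u)\le C\varepsilon.$$
Evaluating $g,F$ at $p$ instead, and replacing $V_0(y)$ by $Y(p)$, changes these expressions by $O((1+Mr)(r+\tau_0))=O(\varepsilon)$. Therefore
$$\Big|\max_u\{g(p,u)-Y(p)+\zeta_p\cdot F(p,u)\}\Big|\le C\varepsilon.$$

Construct $U$ by Lemma 2. For every $\sigma=\tau\le\tau_0$, Lemma 3 applies with $\theta=C\delta$ and $Mw\sigma=\delta$. Lemma 1 then applies with $\Lambda=CM$ and $\mu=\varepsilon/\Lambda$. By (5), the number of states is $O(w^{-n}/\tau)$. $\square$

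## VI. Limits on the size of a symbolic model

Fix any model of precision $\varepsilon$. For each $x$, choose a state $s(x)$ minimizing $\overline v$ among the cells containing $x$, and put
$$W(x)=\overline v(s(x)),\qquad E(x)=W(x)-V(x).$$

**Lemma 4.** We have $0\le E\le\varepsilon$. For all $x\in\mathcal S$, $z\in s(x)$ and $u\in\mathcal A$,
$$V(z)-V(x)\le E(x)-E(z),\tag{9}$$
$$E(x)\ge\gamma E(f(x,u))-\big(V(x)-Q(x,u)\big)+\tau\big(g(z,u)-g(x,u)\big).\tag{10}$$

*Proof.* The bounds on $E$ follow from (1), and (9) restates $W(z)\le W(x)$. Choose $a\ni u$. Some member of $\Delta(s(x),a)$ contains $f(x,u)$, so
$$W(x)\ge\overline q(s(x),a)\ge\tau g(z,u)+\gamma W(f(x,u)).$$
Subtracting the equation for $Q(x,u)$ gives (10). $\square$

### A. One system for all three shapes

Let $\mathcal S=\mathbb B$. An input is a pair $u=(b,\Omega)$, where $b\in\mathbb B$ and $\Omega$ is a skew-symmetric matrix with $\|\Omega\|\le1$. Define
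$$\begin{aligned}
f(x,u)&=\exp(\sigma\Omega)(\gamma x+\tau b),\\
g(x,u)&=-(1+\gamma+\gamma^2)|x|^2+2\gamma^2\,x\cdot b+\gamma\tau|b|^2.
\end{aligned}\tag{11}$$
The map $f$ is an affine contraction in $x$, and Assumptions 1 and 2 hold with $\kappa=8$ and $\lambda=0$. Direct expansion gives $\tau g-\gamma|f|^2=-|x|^2$. Thus $Q(x,u)=V(x)=-|x|^2$.

**Theorem 3.** There is $c=c(n)>0$ such that, for $\varepsilon\le c$ and every $\sigma\in[\tau,1]$, a model of (11) with precision $\varepsilon$ has at least

- $c\,\delta^{-1}\varepsilon^{1-n}$ states, whatever the shape of its cells;
- $c\,\delta^{-1}w^{1-n}$ states if its state cells are convex, with $w$ as in (7);
- $c\,\delta^{-n}$ states if its state cells are boxes.

*Proof.* Let $B_0$ be the ball of radius $1/(8\sqrt n)$ about $x_0=\frac{3}{8\sqrt n}(1,\dots,1)$. Its points satisfy $1/4\le|x|\le1/2$ and $x_i\ge1/(4\sqrt n)$. The sets $X_s=\{x\in B_0:s(x)=s\}$ partition $B_0$. We bound their thickness and their diameter.

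*Step 1: variation of the value within a cell.* Taking $z=x$ in (10) shows that one step of the system increases $E$ by at most $\delta$. From any point of $\frac12\mathbb B$, one step can produce any displacement of length at most $\tau/2$, using $\Omega=0$. It can also produce any plane rotation through an angle at most $\sigma$, using $b$ equal to the current state.

Let $x\in B_0$ and $z\in s(x)$, with $|z|\le|x|$. Steer $z$ radially to radius $|x|$, and then rotate it to $x$. The angle is at most $4\pi|x-z|$. Counting steps and using (9),
$$|x|^2-|z|^2\le2\delta+2\varepsilon(|x|-|z|)+4\pi\delta|x-z|/\sigma.$$
Since $|x|-|z|\le4(|x|^2-|z|^2)$, the middle term can be absorbed when $\varepsilon\le1/16$. This gives
$$|x|^2-|z|^2\le C\delta+C\frac\delta\sigma|x-z|.\tag{12}$$
If $x,z\in X_s$ lie on one ray from the origin, the left side is at least $|x-z|/2$. Since $\delta/\sigma\le\varepsilon$ is small, each $X_s$ meets each ray in a set of diameter $O(\delta)$.

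*Step 2: diameter for arbitrary cells.* Let $x\in B_0$ and $u=(b,0)$, with $|b-x_0|\le1/4$. The input $(x-\gamma(b-x),0)$ is admissible and takes $x'=f(x,u)$ back to $x$. Hence $E(x')\ge\gamma E(x)$ by (10). Applying (10) at $x$ now gives
$$\tau\big(g(z,u)-g(x,u)\big)\le(1-\gamma^2)E(x)\le2\tau\varepsilon\qquad(z\in s(x)).$$
For $x,y\in X_s$, symmetry yields $|g(y,u)-g(x,u)|\le2\varepsilon$ for all such $b$. This difference is affine in $b$, with gradient $2\gamma^2(y-x)$. Evaluating it at the two points $b$ at distance $1/4$ from $x_0$ along this gradient gives $\gamma^2|y-x|\le4\varepsilon$. Thus $\operatorname{diam}X_s\le16\varepsilon$.

*Step 3: diameter for convex cells.* Let $x,y\in X_s$, with $|y|\le|x|$ and $\ell=|x-y|$. Their midpoint $z$ belongs to $s$ and satisfies $|x|^2-|z|^2\ge\ell^2/4$. By (12), $\ell\le C\max\{\sqrt\delta,\delta/\sigma\}$. Together with Step 2, this gives $\operatorname{diam}X_s=O(w)$.

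*Step 4: diameter for boxes.* Let $x,y\in X_s$, with $y_i<x_i$. Replace the $i$th coordinate of $x$ by $y_i$ to obtain $z$. Then $|z|\le|x|$, $z\in s$, and
$$|x|^2-|z|^2\ge\frac{x_i-y_i}{2\sqrt n}.$$
For small $\varepsilon$, (12) gives $x_i-y_i=O(\delta)$. Thus $\operatorname{diam}X_s=O(\delta)$.

*Step 5: counting.* Suppose that every $X_s$ has diameter at most $\rho$. Consider the rays from the origin meeting the ball concentric with $B_0$ and of half its radius. Their directions form a fixed spherical cap, and each meets $B_0$ in a segment of length at least $c$.

Choose at least $c\rho^{1-n}$ of these directions, pairwise more than $4\rho$ apart. Points of $B_0$ on different chosen rays are more than $\rho$ apart, so no $X_s$ meets two of the rays. By Step 1, each ray meets at least $c/\delta$ sets $X_s$. The model therefore has at least $c\delta^{-1}\rho^{1-n}$ states. Substituting $\rho=16\varepsilon$, $Cw$ and $C\delta$ proves the three claims. $\square$

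Let $N_{\rm box}$, $N_{\rm cvx}$ and $N_{\rm any}$ be the smallest numbers of states that suffice for precision $\varepsilon$ on every system satisfying Assumptions 1 and 2 with given $n,\kappa,\lambda,\tau,\sigma$ and any input dimension. The subscripts refer to boxes, convex cells and arbitrary cells.

**Corollary 1.** For $\kappa\ge8$, $0\le\lambda<1/2$ and $\varepsilon\le c(n)$,
$$N_{\rm box}=\Theta\big((H/\varepsilon)^n\big),\qquad
N_{\rm cvx}=\Theta\Big(\frac H{\varepsilon^n}\max\big\{1,\min\{\sigma H,\sqrt{\varepsilon H}\}\big\}^{n-1}\Big).$$
If $\sigma=\tau$, then $N_{\rm cvx}$ and $N_{\rm any}$ are both $\Theta(H/\varepsilon^n)$.

*Proof.* Combine Theorems 1 and 3, noting that $\varepsilon/w=\max\{1,\min\{\sigma H,\sqrt{\varepsilon H}\}\}$. $\square$

### B. Boxes for an individual problem

Every input is optimal in (11). The lower bound for boxes does not depend on this degeneracy. In the next theorem, $\phi$ is an optimal closed-loop map, and condition (iii) says that small deviations can be corrected at quadratic cost.

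**Theorem 4.** Let Assumption 1 hold. Suppose there are $K\ge1$, a closed axis-parallel cube $B_0\subseteq\mathcal S$ of side $1/K$, and a $C^1$ map $\phi:B_0\to\mathcal S$ such that:

- (i) $V$ is $C^1$ on $B_0$, and $|\partial_iV|\ge1/K$ there for every $i$;
- (ii) $|\phi(x)-x|\le K\tau$ and $\|D\phi(x)-I\|\le K\tau$ on $B_0$;
- (iii) whenever $x,z\in B_0$ and $|z-x|\le\tau/K$, some input satisfies $f(z,u)=\phi(x)$ and $V(z)-Q(z,u)\le K|z-x|^2/\tau$.

Then there is $c=c(n,K)>0$ such that, for $\tau,\varepsilon\le c$, every box model of precision $\varepsilon$ has at least $c(H/\varepsilon)^n$ states.

*Proof.* Constants in this proof depend on $n$ and $K$. Put $\Gamma=E-\gamma E\circ\phi$. This is a Borel function, and it is nonnegative by (10) and (iii) with $z=x$.

For small $\tau$, condition (ii) makes $\phi$ injective, with Jacobian at most $(1+K\tau)^n$. By contraction, its image contains every point of $B_0$ at distance at least $K\tau$ from the boundary. Since $0\le E\le\varepsilon$, a change of variables gives
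$$\int_{B_0}E\circ\phi\ \ge\ \int_{B_0}E-C\delta .$$
Hence $\int_{B_0}\Gamma\le C\delta$. By Markov's inequality, $\Gamma\le C_1\delta$ on a set $X$ containing at least half the volume of $B_0$.

Let $x\in X$ and $z\in s(x)\cap B_0$, with $|z-x|\le\tau/K$. Applying (10) at $z$, with the input from (iii), gives $E(z)\ge\gamma E(\phi(x))-K|z-x|^2/\tau$. By (9),
$$V(z)-V(x)\le C_1\delta+K|z-x|^2/\tau.\tag{13}$$

Set $t=2KC_1\delta$, which is at most $\tau/K$ for small $\varepsilon$. Suppose that $x,y\in X$ satisfy $s(x)=s(y)$ and $|x_i-y_i|\ge t$. The sign of $\partial_iV$ is constant on $B_0$. After exchanging $x$ and $y$ if necessary, moving $x_i$ towards $y_i$ therefore increases $V$. Move it by $t$, obtaining $z\in s(x)\cap B_0$. Then (i) and (13) give
$$2C_1\delta\le C_1\delta+4K^3C_1^2\,\varepsilon\delta,$$
which is false for small $\varepsilon$.

The points of $X$ assigned to any one state thus lie in a cube of side $t$. Comparing volumes proves the theorem. $\square$

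## VII. Controller refinement

The polyhedral models use the Bellman equations of [1] unchanged. Their successors must, however, follow the shape of the cell, because enclosing its image in a ball as in [1] would discard its thinness. One may take all cells meeting $f(s\times a)$. In Theorem 1, an affine image of $s$ enlarged by $O(\delta)$ also suffices, since the linearization error on a cell is $O(\tau w^2)=O(\delta)$.

The usual refinement applies. At state $x$, choose a cell $s\ni x$ with the largest $\underline v(s)$, and call that value $\underline W(x)$. Apply any input $u$ from an input cell maximizing $\underline q(s,\cdot)$. Then
$$\underline W(x)\le\tau g(x,u)+\gamma\underline W(f(x,u)).$$
Iterating this inequality shows that the closed-loop return is at least $\underline W(x)\ge V(x)-\varepsilon$.

## VIII. Case study

Consider the linear-quadratic regulator
$$f(x,u)=\gamma x+\tau u,\qquad g(x,u)=-|x|^2-|u|^2,\qquad \mathcal S=\mathcal A=\mathbb B.$$
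It is the Euler discretization of $\dot x=-x+u$. Assumptions 1 and 2 hold with $\sigma=\tau$, $\kappa=2$ and $\lambda=0$.

The Riccati equation
$$P=\tau+\frac{\gamma^3P}{1+\gamma\tau P}$$
has a root in $[1/4,1]$. Indeed, its right side is at least $\tau+\gamma^4/4\ge1/4$ at $P=1/4$, and at most $1$ at $P=1$. Put $\nu=\gamma^2P/(1+\gamma\tau P)\in[0,1]$. Completing the square gives
$$V(x)=-P|x|^2,\qquad V(x)-Q(x,u)=\tau(1+\gamma\tau P)|u+\nu x|^2.$$
The optimal input $-\nu x$ is admissible and unique.

Take $K=6\sqrt n$, $B_0=[2/K,3/K]^n$ and $\phi(x)=(\gamma-\tau\nu)x$. Conditions (i) and (ii) of Theorem 4 follow directly. For (iii), use
$$u=-\nu z+\big(\phi(x)-\phi(z)\big)/\tau.$$
This input has norm at most $1/2+1/K\le1$, sends $z$ to $\phi(x)$, and loses at most $2|x-z|^2/\tau$.

For small $\tau$ and $\varepsilon$, the smallest box model of this regulator therefore has $\Theta(H^n/\varepsilon^n)$ states. Theorem 1 gives a polyhedral model of the same precision with $O(H/\varepsilon^n)$ states.

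## IX. Conclusion

Under Assumptions 1 and 2, the worst-case size of a two-table symbolic model has been determined for boxes and for convex cells, jointly in the horizon, the precision and the step size. For sampled systems, polyhedral slices reduce the horizon exponent from $n$ to $1$, which is optimal among all shapes.

These results concern model size in fixed dimension. The constructions use a value function, and no bound on the time needed to find the cells is claimed. The lower bounds concern the two-table certificate, so a good controller without that certificate may be smaller. The optimal size for nonconvex cells when $\sigma\gg1/H$ remains open, as does the best power of $1/\varepsilon$ in Theorem 2.
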